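# Mode collapse of deep coupling flows on high-dimensional Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows trained with the reverse Kullback–Leibler (KL) divergence often lose modes that they could represent. Analyses of this phenomenon have replaced the flow by a simpler model, such as a Gaussian mixture or a linear map. We prove mode collapse for RealNVP flows themselves. The flows have any fixed even depth and fixed width, use tanh conditioners, start with identity layers, and have all parameters trained by population gradient flow. The target is a mixture of $K$ unit-covariance Gaussians whose means have norm $R$ and lie in a delocalized subspace of $\mathbb R^d$ of fixed dimension. Let $R$ exceed a constant threshold, let $d$ be large, and give the initial mean a small random offset. With high probability the flow then settles on one component and stays there until time at least $e^{r^2}/\mathrm{poly}(R)$, where $2r$ is the distance to the nearest other mean. This holds for every such $R$ if the flow ends with a centering layer, and for $R$ up to a small power of $\log d$ otherwise. The mechanism is rigid drift: the flow moves its whole base distribution to one mode before it can learn to split it.

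## 1 Introduction

Variational inference (VI) approximates a distribution $p_\star$, known up to normalization, by minimizing $D_{\rm KL}(q\|p_\star)$ over a family that is easy to sample. Normalizing flows are a popular family because they can represent several modes. Training nevertheless tends to return only some of them, and this *mode collapse* worsens with the dimension [2, 7, 15].

Soletskyi, Gabrié and Loureiro [19] studied it with a two-component Gaussian mixture in place of the flow. They found collapse above a critical separation $R_c$, and estimated heuristically that a transient collapse lasts a time $e^{R^2}$. In their experiments, RealNVP flows also have a finite threshold, which decreases with the dimension. A multi-modal base distribution sometimes avoids collapse at moderate dimension. This leaves open why the deep flows collapse. A flow has neither components that could align nor mixture weights that could vanish.

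We answer this question for RealNVP flows with tanh conditioners, of fixed depth and width, trained by gradient flow from identity layers. The targets are unit-covariance Gaussian mixtures whose means have equal norm $R$ and are spread over many coordinates. Our **main findings** are:

- At fixed $R$ and as $d\to\infty$, training obeys a closed low-dimensional equation, under which the flow only translates its base (Theorem 2). For two well-separated modes of unequal weight, all three base distributions of [19] lead to collapse in this limit, including the multi-modal one.
- For any number of modes, a Gaussian base, $R\ge R_c$ and large $d$, a flow with a random initial offset collapses to a single component with high probability (Theorem 4 and Corollary 5). With a final centering layer there is no upper limit on $R$. Without it, we need $R\le(\log d)^c$.
- In the same regimes, the collapse lasts exponentially long. For two modes at $\pm\mu_\star$ it lasts until time at least $R^{-C}e^{R^2}$, which has the exponent estimated in [19] for mixtures.
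- Expressivity is not the cause. For large $R$, and under a balance condition on the coupling mask, a flow whose size depends on neither $d$ nor $R$ achieves any prescribed KL accuracy (Proposition 1).

**Related work —** Gradient flows for VI with Gaussians and their mixtures are studied in [10, 14]. Fogliani, Loureiro and Gabrié [8] extend [19] to annealing. They observe that in high dimension the weight imbalance sends both mixture components to the heavier mode, and the same bias appears in our Proposition 3(b). Their results on RealNVP are numerical. Brandon et al. [3] analyze collapse under the reverse KL in a linear flow without bias, which cannot split a mode. See [9] for a review. We know of no earlier proof that gradient training makes a deep nonlinear flow collapse.

Other work asks what flows can represent, through universality theorems [13, 21] or lower bounds on Lipschitz constants [18, 20]. Our Proposition 1 uses the coordinate-exchange device of the universality proofs.

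Three further ideas are borrowed. A small initial overlap delays the learning of a hidden direction in supervised learning [1]. The cancellation behind our dimension-free estimates is the one in Ramer's change-of-variables formula [17]. The energy argument for the duration of collapse comes from the theory of slow motion of gradient flows [4, 16].

## 2 Variational inference with coupling flows

**Target —** Fix distinct unit vectors $v_1,\dots,v_K\in\mathbb R^k$, with $K\ge2$, and positive weights $w_j$ summing to one. Let $O\in\mathbb R^{d\times k}$ have orthonormal columns, and set
$$p_\star=\sum_{j=1}^K w_j\,\mathcal N(\mu_j,I_d),\qquad \mu_j=R\,Ov_j .$$
With $\gamma=\mathcal N(0,I_d)$, we have
$$p_\star(x)=\gamma(x)\,e^{\psi(O^\top x)-R^2/2},\qquad \psi(y)=\log\sum_j w_je^{Rv_j\cdot y}.$$
The *cell* of mode $j$ is the set of points for which $\mu_j$ is the nearest mean. Its boundary is at distance $R\Delta_j$ from $\mu_j$, where $\Delta_j=\frac12\min_{i\ne j}|v_i-v_j|$. The bimodal target of [19] has $k=1$, $v_1=-v_2=1$ and $\Delta_j=1$.

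**Variational family —** We use the RealNVP architecture [6]. Split the coordinates into two nonempty blocks. An even number $L$ of layers update the blocks alternately, and $P_\ell$ projects on the block updated by layer $\ell$. Starting from a base sample $x^0=z$,
$$h_\ell=H(W_\ell x^{\ell-1};\vartheta_\ell),\qquad x^\ell=e^{\beta_\ell+U_\ell h_\ell}\odot x^{\ell-1}+b_\ell+V_\ell h_\ell . \tag{1}$$
Here $W_\ell\in\mathbb R^{n\times d}$ satisfies $W_\ell P_\ell=0$. The vectors $\beta_\ell,b_\ell$ and the columns of $U_\ell,V_\ell\in\mathbb R^{d\times n}$ lie in the range of $P_\ell$. The conditioner $H$ adds a bias, applies tanh, and then applies any fixed number of further tanh layers of width $n$. Its biases and inner matrices form $\vartheta_\ell$.

We consider two outputs:
$$f_\theta(z)=b+x^L\quad\text{(plain flow)},\qquad f_\theta(z)=b+x^L-\mathbb Ex^L\quad\text{(centered flow)}.$$
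The second ends with the population version of a mean-only batch normalization. The two represent the same distributions. Unless stated otherwise, $z\sim\gamma$.

Let $q_\theta$ be the law of $f_\theta(z)$. All parameters, including $W_\ell$ and $\vartheta_\ell$, follow
$$\dot\theta=-\nabla\mathcal L(\theta),\qquad \mathcal L(\theta)=D_{\rm KL}(q_\theta\|p_\star).$$
We write $q_t=q_{\theta_t}$, and $|\cdot|$ for the Euclidean or Frobenius norm.

**Initialization —** As is common [12], each layer starts at the identity: $\beta_\ell,b_\ell,U_\ell,V_\ell$ are zero. The hidden biases are zero, and the inner matrices of $H$ are invertible and do not depend on $d$. The output bias is $b=Oa_0$, so $q_0=\mathcal N(Oa_0,I_d)$. If $|a_0|\le1$, every cell initially holds a fraction of the mass that is bounded below independently of $R$ and $d$.

Stack the initial matrices $W_\ell$ into $W\in\mathbb R^{nL\times d}$. The dimension enters our results only through
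$$\varepsilon=\max\Big\{\max_i|\text{row}_i(O)|,\ \max_i|\text{col}_i(W)|,\ |WO|,\ |WW^\top-I|\Big\}.$$
For example, take equal blocks and independent $\mathcal N(0,2/d)$ unmasked entries in $W$. Let $O$ be independent and uniformly random, or let it be the column $(1,\dots,1)^\top/\sqrt d$. Then $\varepsilon=O(\sqrt{\log d/d})$ with probability tending to one.

The positive constants $c,C,A,R_c$ below depend only on $k$, $(v_j,w_j)$, $L$, and the conditioners with their initial $\vartheta_\ell$. They never depend on $d$, $R$ or $a_0$. The values of $c$ and $C$ may change between occurrences.

**A favorable scenario —** The family contains accurate approximations of the target.

**Proposition 1.** *For every $\delta>0$ there are $n_1$ and $R_1$, depending only on $\delta$ and $(v_j,w_j)$, with the following property. Suppose that $L\ge4$, $n\ge n_1$, $R\ge R_1$, and $O^\top PO\succeq I/4$ for the projector $P$ on one of the blocks. Then $\mathcal L(\theta)\le\delta$ for some $\theta$.*

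The condition on $P$ always holds when $k=1$. It also holds with high probability for random $O$ and equal blocks. The proof is in Appendix C.

## 3 Training dynamics

### 3.1 Rigid dynamics

Suppose that only a translation $x=z+O\bar a$ were trained. Its gradient flow would be
$$\dot{\bar a}=-\bar a-\mathbb E[O^\top z]+\mathbb E\,\nabla\psi(\bar a+O^\top z),\qquad \bar a_0=a_0. \tag{2}$$
In high dimension, these $k$ statistics describe the whole network.

**Theorem 2.** *Consider the plain flow with $R>0$ and $|a_0|\le R$. Let the base be a finite mixture $p_z=\sum_i w_i'\,\mathcal N(O\bar z_i,I_d)$ with $|\bar z_i|\le R$. Put $\nu=1+L/2$ and $\varepsilon_t=\varepsilon\exp\big((2+R)^C(1+t)\big)$. As long as $\varepsilon_t\le1$,*
$$\|f_{\theta_t}(z)-z-O\bar a_{\nu t}\|_{L^2(p_z)}\le\varepsilon_t .$$
*If $p_z=\gamma$, then also $D_{\rm KL}\big(q_t\,\|\,\mathcal N(O\bar a_{\nu t},I_d)\big)\le\varepsilon_t^2$.*

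The target pulls each sample toward the mean of its cell, and the biases respond to the average of these forces. A conditioner can move two cells differently only if its features are correlated with $O^\top x$. That correlation starts at order $\varepsilon$.

#### 3.1.1 The three base distributions

Take the bimodal target with a delocalized mean $\mu_\star=\mu_1$ and $\kappa=\frac12\log(w_1/w_2)>0$. The experiments in [19] use three bases: $\gamma$, a Gaussian shifted by a random vector $\mu$ of norm $R$, and a mixture centered at $\pm\mu$. Theorem 2 covers all three if we let $O$ span $\mu_\star$ and $\mu$.

As $d\to\infty$, these two vectors become orthogonal. In all three cases, the component of (2) along $\mu_\star$ then becomes
$$\dot{\bar a}=-\bar a+R\,\mathbb E\tanh\big(R(\bar a+Z)+\kappa\big),\qquad \bar a_0=0,\quad Z\sim\mathcal N(0,1). \tag{3}$$
In the notation of [19], with $m=\bar a/R$, this is $\dot m=-m-g(m)$. The deep flow feels the same attraction $g$ as a mixture component, with none of the repulsion between components.

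Let $a_*(R)$ be the smallest positive equilibrium of (3), and let $\Phi$ be the Gaussian distribution function. Theorem 2 gives, with the inner limit in probability,
$$\lim_{t\to\infty}\lim_{d\to\infty}q_t(\mu_\star\cdot x<0)=\Phi(-a_*(R)).$$
We have $a_*(R)<R$, and $R-a_*(R)\to0$ by Proposition 3(b) and equation (14) below. In this limit, the criterion of [19] that less than 1% of the mass remains on one side fails for $R\le2.32$ and holds for all large $R$. The choice among the three bases makes no difference.

#### 3.1.2 Choosing a mode

From now on the base is $\gamma$. Define the depth of $a\in\mathbb R^k$ in cell $j$ by
$${\rm dep}_j(a)=\min_{i\neq j}\hat v_{ij}\cdot a,\qquad \hat v_{ij}=\frac{v_j-v_i}{|v_j-v_i|}.$$
Let $A$ be a large constant, fixed in Appendix B.4. Define $\tau(a_0)$ as $R$ times the first time at which the solution of (2) has depth at least $2A$ in some cell. Call that cell $j(a_0)$.

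**Proposition 3.** *Let $R\ge R_c$.*

*(a) For all $s\ge0$, the set $\{|a_0|\le1:\tau(a_0)>s\}$ has volume at most $Ce^{-cs}$.*

*(b) For the bimodal target with $w_1>w_2$, we have $\tau(0)\le C\log R$ and $j(0)=1$.*

### 3.2 Collapse and its duration

Theorem 2 stops at times of order $\log(1/\varepsilon)$, after which the network might be expected to find the missing modes. Our main result covers exponentially long times.

**Theorem 4.** *Let the base be $\gamma$, let $R\ge R_c$ and $|a_0|\le R$, and suppose that $\tau=\tau(a_0)$ is finite. Put $j=j(a_0)$. Assume*
$$\log(1/\varepsilon)\ge C(1+\tau)\ \ \text{for the centered flow},\qquad \log(1/\varepsilon)\ge R^C(1+\tau)\ \ \text{for the plain flow}.$$
*Then for every $t$ with*
$$\tau+R^C\le t\le R^{-C}e^{R^2\Delta_j^2}$$
*we have*
$$D_{\rm KL}\big(q_t\,\|\,\mathcal N(\mu_j,I_d)\big)\le R^Ce^{-R^2\Delta_j^2}.$$
*At these times, both the mass of $q_t$ outside cell $j$ and $|\mathcal L(\theta_t)-\log(1/w_j)|$ are at most $Ce^{-R^2\Delta_j^2/2}$.*

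Inserting the bounds of Proposition 3 into the hypotheses gives the following.

**Corollary 5.** *Suppose that $\varepsilon\le d^{-1/3}$ and that $a_0$ is uniform in the ball of radius $\varsigma\le1$. The conclusions of Theorem 4 hold for some mode $j$:*

- *for the centered flow and any $R\ge R_c$, with probability at least $1-C\varsigma^{-k}d^{-c}$;*
- *for the plain flow and $R_c\le R\le(\log d)^c$, with probability at least $1-C\varsigma^{-k}e^{-c\sqrt{\log d}}$.*

*For the bimodal target with $w_1>w_2$ and large $d$, they also hold from $a_0=0$, with $j=1$. In that case we require $R_c\le R\le d^c$ for the centered flow and $R_c\le R\le(\log d)^c$ for the plain flow.*

Together with Proposition 1, this shows that a network able to reach loss $\delta$ is trained to loss about $\log(1/w_j)$ and remains there. The centered result includes the extensive regime $R\asymp\sqrt d$, where the collapse lasts a time exponential in $d$.

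**Why the collapse lasts —** After the drift, the other modes exert a force of size about $\eta=e^{-R^2\Delta_j^2/2}$. We prove that the Fisher information of the output weights of all layers together is bounded below uniformly in $d$ (Lemma 7). So different layers cannot cancel each other's nonlinear effects, and the output weights relax to size about $\eta$. The hidden weights then feel the force only through these small output weights. This gives the time scale $\eta^{-2}$.

**Comparison with Langevin dynamics —** Take the bimodal target with equal weights. The Wasserstein gradient flow of the same loss is the Langevin diffusion [11]. Started from the same $q_0$, it keeps the mass of each half-space within $|a_0|/2$ of $1/2$ forever, by symmetry and contraction of total variation. The loss of a mode in Corollary 5 is therefore due to the parametrization. Moreover, $e^{R^2}$ is the square of the Arrhenius factor $e^{R^2/2}$ for crossing the barrier between the modes.

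**Means on a coordinate axis —** The experiments in [19] place $\mu_\star$ on the first axis, where $\varepsilon$ is not small. Composing the flow with a fixed random rotation brings this case under our theorems.

Without the rotation, the plain flow with our initialization stays exactly Gaussian, for every $d$ and $t$. To see this, consider parameters that differ from their initial values only in the first coordinates of $\beta_\ell,b_\ell,b$. There, the derivative of the loss in a direction $e$ is $\mathbb E[\nabla\log(q_\theta/p_\star)(f_\theta)\cdot\partial_ef_\theta]$. The first factor points along the first axis and depends only on $z_1$. For $e$ orthogonal to this parameter set, the first coordinate of $\partial_ef_\theta$ is an odd function of the other block of $z$. The derivative vanishes, so the set is invariant. We do not study its stability.

## 4 Conclusion

We have proved that gradient flow makes deep coupling flows collapse on delocalized, well-separated Gaussian mixtures in high dimension. This happens even when the flow can approximate the target and initially has mass in every cell. The mean of the flow chooses a mode before the conditioners find the directions that separate the modes. Afterwards, the signal needed to find those directions is exponentially small.

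The constants are not optimized, and the duration is a lower bound: we do not show that the flow eventually recovers. Our proofs also do not cover minibatch noise, Adam, nonsmooth activations, widths growing with $d$, or non-Gaussian modes. The mechanism suggests testing initializations that align the first-layer weights with gradients of $\log(p_\star/\gamma)$, since these would make $|WO|$ of order one.

# Appendix

## A Dimension-free estimates for coupling flows

### A.1 Recap of the setting

Throughout the appendix, $z\sim\gamma$, $Z=O^\top z$, and $\|\cdot\|_p$ is the $L^p$ norm over $z$. In Appendices A and B we assume $\varepsilon\le1$. To treat shifted bases, we allow an untrained input shift $x^0=z+b_0$. It is zero except in Appendix B.1.

For fixed $d$, all derivatives of the flow grow polynomially in $z$, locally uniformly in the parameters. This justifies differentiating under expectations and Gaussian integration by parts. The loss is smooth and nonnegative, so its gradient flow exists for all times.

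Unrolling (1), with $S^0=0$ and $V_0=0$, gives $x^\ell=e^{S^\ell}\odot z+T^\ell$, where
$$S^\ell=\sum_{1\le\ell'\le\ell}(\beta_{\ell'}+U_{\ell'}h_{\ell'}),\qquad T^\ell=\sum_{0\le\ell'\le\ell}e^{S^\ell-S^{\ell'}}\odot(b_{\ell'}+V_{\ell'}h_{\ell'}).$$
Write $S=S^L$ and $T=T^L$. The log-determinant of the flow is $\sum_iS_i$.

Let $\alpha$ collect all trainable parameters except $b$. Define
$$g_\alpha=x^L-\mathbb Ex^L,\qquad m=\mathbb Ef_\theta,\qquad a=O^\top m,$$
$$D(\alpha)=D_{\rm KL}({\rm law}(g_\alpha)\|\gamma)=\mathbb E\Big[\tfrac12|g_\alpha|^2-\tfrac12|z|^2-\sum_iS_i\Big].$$
For the centered flow $m=b$, and for the plain flow $m=b+\mathbb Ex^L$. In both cases $D_{\rm KL}(q_\theta\|\mathcal N(\mu,I))=\frac12|m-\mu|^2+D$ for every $\mu$, and
$$\mathcal L=\tfrac12|m|^2+D(\alpha)-\mathbb E\psi(a+O^\top g_\alpha)+\tfrac12R^2. \tag{4}$$
Note that $|\nabla\psi|\le R$ and $\|\nabla^2\psi\|_{\rm op}\le R^2$.

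Let $U=[U_1\cdots U_L]$, $V=[V_1\cdots V_L]$ and $\bar\beta=\sum_\ell\beta_\ell$. Choose orthonormal coordinates $\alpha=(\xi,\omega)$ with
$$\xi=(U,V,\sqrt{2/L}\,\bar\beta).$$
Thus $\omega$ contains the hidden weights, the shifts $b_\ell$, and the component of $(\beta_\ell)$ with zero sum. When $\xi=0$ the flow is a translation. Since $D\ge0$,
$$g_{(0,\omega)}=z,\qquad D(0,\omega)=0,\qquad\nabla D(0,\omega)=0. \tag{5}$$

For $B\ge2$, let $\mathcal A_B$ be the set where $|b_\ell|\le B$ for $0\le\ell\le L$ and the rest of $\alpha$ is within distance 1 of its initial value. This set is convex and is preserved by shrinking $\xi$.

A *translation point* has $b_0=O\bar z$ and $b_\ell=P_\ell Os$ for $\ell\ge1$, with $|\bar z|,|s|\le B$, and has the rest of $\alpha$ at its initial value. The initial point $\alpha_0$ is one.

### A.2 Smoothness

**Lemma 6.** *Let $\alpha\in\mathcal A_B$ and $p\ge2$. Let $\partial$ denote a derivative of order between 0 and 3 along unit directions in $\alpha$. Then*
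$$\|\partial(x^L-z)\|_p\le(pB)^C,\qquad|\partial D|\le B^C,\qquad\|g_\alpha-z\|_p\le CB\sqrt p\,|\xi|.$$

*Proof.* Fix unit directions $e_1,e_2,e_3$. In the next two definitions, sums run over the layers and over the four parameter vectors $\alpha,e_1,e_2,e_3$. Set $\rho_i=\sum|\text{row}_i[\beta_\ell,U_\ell]|$, so that $|\rho|\le C$. With $z^2=z\odot z$, set
$$N=B+|\rho\odot z|+\sum\Big(|W_\ell z|+|V_\ell^\top z|+|b_\ell\cdot z|+|U_\ell^\top(z^2-1)|+|\beta_\ell\cdot(z^2-1)|\Big).$$
Each term is the norm of a polynomial in $z$ of degree at most two with $L^2$ norm at most $CB$. Gaussian hypercontractivity gives $\|N\|_p\le CBp$.

Call a quantity *tame* if its value at $\alpha$ and its mixed derivatives along every subset of $e_1,e_2,e_3$ have norm at most $N^C$. The feature $h_1$ is tame, because $H$ and its derivatives are bounded when $\vartheta$ is bounded.

Suppose that $h_1,\dots,h_\ell$ are tame. Since $H$ is bounded, $|S_i^{\ell'}|\le C\rho_i\le C$ for $\ell'\le\ell$. Hence the $i$th coordinate of $e^{S^\ell-S^{\ell'}}-1$ and all its mixed derivatives are at most $\rho_iN^C$. It follows that $(e^{S^\ell}-1)\odot z$ and $T^\ell$ are tame, and so is $x^\ell-z$. Then
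$$W_{\ell+1}x^\ell=W_{\ell+1}z+W_{\ell+1}(x^\ell-z)$$
is tame, and so is $h_{\ell+1}$. Induction proves the first bound.

For the second bound, write
$$\tfrac12|x^L|^2-\tfrac12|z|^2-\sum_iS_i=\sum_iz_i^2(e^{S_i}-1-S_i)+S\cdot(z^2-1)+z\cdot T+\tfrac12|x^L-z|^2 .$$
The factor $e^{S_i}-1-S_i$ and its derivatives are at most $\rho_i^2N^C$, so the first term is tame. The second term is tame by the definition of $N$, and the fourth by the induction above. The third is tame because
$$z\cdot T=\sum_\ell z\cdot(b_\ell+V_\ell h_\ell)+\sum_\ell\big((e^{S-S^\ell}-1)\odot z\big)\cdot(b_\ell+V_\ell h_\ell).$$
Taking the expectation and subtracting $\frac12|\mathbb E(x^L-z)|^2$ gives $D$, which proves the second bound.

For the last bound, put $\tilde\rho_i=|\bar\beta_i|+|\text{row}_i(U)|$. Then $|(e^S-1)\odot z|\le C|\tilde\rho\odot z|$, whose $L^p$ norm is at most $C\sqrt p\,|\xi|$. Also, $T$ is within $CB|\xi|$ of the deterministic vector obtained by replacing every $h_\ell$ by zero. Subtracting the mean finishes the proof. ∎

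By (5) and Lemma 6, on $\mathcal A_B$ we have
$$D\le B^C|\xi|^2,\qquad|\nabla D|\le B^C|\xi|. \tag{6}$$

### A.3 Fisher information

At a translation point, $x^{\ell-1}=z+\bar b_\ell$ with $\bar b_\ell=\sum_{\ell'<\ell}b_{\ell'}$. The definition of $\varepsilon$ gives $|\bar b_\ell|_\infty\le CB\varepsilon$. Since $W_\ell P_{\ell'}$ is $0$ or $W_\ell$, it also gives $|W_\ell\bar b_\ell|\le CB\varepsilon$.

The stacked features are therefore $h=H(Wz+y_0)$, where $H$ now acts block by block and $|y_0|\le CB\varepsilon$. The initial $H$ is odd and Lipschitz, so $|\mathbb Eh|\le CB\varepsilon$.

Let $e$ be a unit direction, and mark its components by primes. Differentiating (1) gives
$$\partial_ex^L=\sum_{\ell\ge1}\big[(\beta_\ell'+U_\ell'h_\ell)\odot(z+\bar b_\ell)+b'_\ell+V'_\ell h_\ell\big].$$
The feature $h_\ell$ is independent of the coordinates updated by layer $\ell$, so $\mathbb E[(U'_\ell h_\ell)\odot z]=0$. Put $\sigma=\bar\beta'+U'h$ and $\tilde V_\ell=V_\ell'+{\rm diag}(\bar b_\ell)U_\ell'$. Then
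$$X(z):=\partial_eg_\alpha=\sigma\odot z+\tilde V(h-\mathbb Eh),\qquad \Big|\partial_e\mathbb Ex^L-\sum_\ell b_\ell'\Big|\le B^C\varepsilon. \tag{7}$$

**Lemma 7.** *There is a constant $\lambda>0$ such that, if $B\varepsilon\le c$, then $\nabla^2_\xi D\succeq2\lambda I$ at every translation point.*

*Proof.* Let $e$ be a unit direction in $\xi$, and let $X_2=\partial_e^2g_\alpha$. Differentiating $\frac12|g_\alpha|^2-\log\det\nabla_zg_\alpha$ twice gives
$$|X|^2+{\rm tr}((\nabla X)^2)+z\cdot X_2-{\rm div}X_2.$$
The last two terms cancel in expectation. Hence
$$\partial_e^2D=\mathbb E|X|^2+\mathbb E\,{\rm tr}((\nabla X)^2).$$

Consider the first term. Since $|\partial_{z_i}h|\le C\varepsilon$, integration by parts bounds the cross term in $\mathbb E|X|^2$ by
$$C\varepsilon\sum_i\big(|\bar\beta_i'|+|\text{row}_i(U')|\big)\,|\text{row}_i(\tilde V)|\le C\varepsilon.$$
Thus $\mathbb E|X|^2\ge\mathbb E|\tilde V(h-\mathbb Eh)|^2-C\varepsilon$.

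For the second term, let $J$ be the block-diagonal Jacobian of $H$. Then
$$\nabla X={\rm diag}(\sigma)+M,\qquad M=({\rm diag}(z)U'+\tilde V)JW.$$
The masks make the diagonal of $M$ zero, so ${\rm tr}((\nabla X)^2)=|\sigma|^2+{\rm tr}(M^2)$. Moreover $\|W{\rm diag}(z)U'\|_2\le\varepsilon$. By cyclicity of the trace,
$$\big|\mathbb E\,{\rm tr}(M^2)-\mathbb E\,{\rm tr}((GJ)^2)\big|\le C\varepsilon,\qquad G=W\tilde V.$$
The diagonal blocks of $G$ are zero, again by the masks.

The remaining expectations involve bounded Lipschitz functions of $Wz+y_0$. This vector has the law of $(WW^\top)^{1/2}Y+y_0$ with $Y\sim\mathcal N(0,I_{nL})$. Replacing it by $Y$ therefore costs at most $CB\varepsilon$.

Put $\Sigma={\rm Cov}\,H(Y)$ and $\bar J=\mathbb EJ(Y)$. The blocks of $J(Y)$ are independent and $G$ has zero diagonal blocks, so
$$\mathbb E\,{\rm tr}((GJ(Y))^2)={\rm tr}((G\bar J)^2)\ge-|G\bar J|^2\ge-(1+\varepsilon)|\tilde V\bar J|^2.$$
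Using $\mathbb EH(Y)=0$, we obtain
$$\partial_e^2D\ge|\bar\beta'|^2+{\rm tr}(U'\Sigma U'^\top)+{\rm tr}\big(\tilde V(\Sigma-\bar J\bar J^\top)\tilde V^\top\big)-CB\varepsilon .$$

Integration by parts gives $\mathbb E[H(Y)Y^\top]=\bar J$, so $\Sigma-\bar J\bar J^\top={\rm Cov}(H(Y)-\bar JY)$. If this matrix were singular, a nontrivial linear combination of the components of $H$ would be a linear function. Being bounded, it would vanish identically. This is impossible, because the invertible inner matrices give $H$ an open range.

Both $\Sigma-\bar J\bar J^\top$ and $\Sigma$ are thus positive definite, and they do not depend on $d$. Since $|\tilde V-V'|\le CB\varepsilon$, the lemma follows. ∎

By the third-derivative bound in Lemma 6, $\nabla_\xi^2D\succeq\lambda I$ at points of $\mathcal A_B$ within distance $B^{-C}$ of a translation point, provided $B\varepsilon\le c$. At these points, (5) gives
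$$D\ge\tfrac\lambda2|\xi|^2,\qquad|\nabla D|\ge\lambda|\xi|. \tag{8}$$

### A.4 Rigidity

The next lemma assumes no smoothness of the force $F$. This is what makes the result for the centered flow uniform in $R$.

**Lemma 8.** *Let $\alpha_*$ be a translation point, $\alpha\in\mathcal A_B$, and $e$ a unit direction. For every measurable $F:\mathbb R^k\to\mathbb R^k$ with $|F|\le1$,*
$$|\mathbb EF(O^\top g_\alpha)-\mathbb EF(Z)|\le B^C|\xi|,\qquad\big|\mathbb E[F(O^\top g_\alpha)\cdot O^\top\partial_eg_\alpha]\big|\le B^C(\varepsilon+|\alpha-\alpha_*|).$$

*Proof.* Let $q$ be the density of $g_\alpha$. Since $\int(\sqrt q-\sqrt\gamma)^2\le D$, Cauchy–Schwarz gives, for any function $\phi$,
$$|\mathbb E\phi(g_\alpha)-\mathbb E\phi(z)|\le\sqrt D\,\big(\|\phi(g_\alpha)\|_2+\|\phi(z)\|_2\big). \tag{9}$$
With (6), this proves the first claim.

For the second claim, first let $\alpha=\alpha_*$ and use (7). We have $\|O^\top{\rm diag}(z)[\bar\beta',U']\|_2\le C\varepsilon$, so $\|O^\top(\sigma\odot z)\|_2\le C\varepsilon$. Also, $h$ is within $C\varepsilon$ in $L^2$ of $H(W(I-OO^\top)z+y_0)$, which is independent of $Z$. Therefore
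$$|\mathbb E[F(Z)\cdot O^\top X(z)]|\le B^C\varepsilon.$$

For general $\alpha$, let $X$ still be the field (7) at $\alpha_*$. By Lemma 6, replacing $\partial_eg_\alpha$ by $X(z)$ costs $B^C|\alpha-\alpha_*|$. With $\rho_i=|\text{row}_i(U')|$, the boundedness and Lipschitz continuity of $H$ give
$$|X(g_\alpha)-X(z)|\le CB(1+|\rho\odot z|)\,|g_\alpha-z|.$$
So replacing $X(z)$ by $X(g_\alpha)$ costs $B^C|\xi|$ in $L^2$. Finally, apply (9) to $\phi(x)=F(O^\top x)\cdot O^\top X(x)$, and use $|\xi|\le|\alpha-\alpha_*|$. ∎

## B Analysis of the gradient flow

### B.1 Proof of Theorem 2

Up to an additive constant, the loss of the plain flow is linear in the base distribution. It is therefore $\sum_iw_i'\mathcal L_i$ plus a constant, where $\mathcal L_i$ is the loss (4) with $b_0=O\bar z_i$.

Take $B=2R+2$. The solution of (2) satisfies $|\bar a|\le2R$. Put $s_t=(\bar a_{\nu t}-a_0)/\nu$, so that $|s_t|\le3R/2$. Define a path $\bar\theta_t$ by
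$$b=O(a_0+s_t),\qquad b_\ell=P_\ell Os_t,$$
with all other parameters at their initial values. Since $\sum_\ell P_\ell=(L/2)I$, the flow at $\bar\theta_t$ is the translation by $O\bar a_{\nu t}$.

For a unit direction $e$ in $\theta$, differentiating (4) gives
$$\partial_e\mathcal L_i=\big(m-O\,\mathbb E\nabla\psi(a+O^\top g_\alpha)\big)\cdot\partial_em+\partial_eD-\mathbb E\big[\nabla\psi(a+O^\top g_\alpha)\cdot O^\top\partial_eg_\alpha\big].$$
At $\bar\theta_t$, the second term vanishes by (5). The third is at most $B^C\varepsilon$ by Lemma 8. By (7), $\partial_em$ is within $B^C\varepsilon$ of $b'+\sum_\ell b_\ell'$. Averaging over $i$ and using (2), we obtain
$$|\dot{\bar\theta}_t+\nabla\mathcal L(\bar\theta_t)|\le B^C\varepsilon.$$
By Lemma 6, the Hessian of $\mathcal L$ has operator norm at most $B^C$ within distance 1 of this path. Grönwall's inequality gives
$$|\theta_t-\bar\theta_t|\le\varepsilon e^{B^Ct} \tag{10}$$
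as long as the right side is at most 1. Lemma 6 turns (10) into the $L^2$ bound. The KL bound follows from (6) and $D_{\rm KL}(q_\theta\|\mathcal N(\mu,I))=\frac12|m-\mu|^2+D$. ∎

### B.2 Proof of Proposition 3

Put $\Psi(a)=\mathbb E\psi(a+Z)$. Equation (2) reads $\dot{\bar a}=-\bar a+\nabla\Psi(\bar a)$. Integration by parts gives $\nabla^2\Psi=\mathbb E[\nabla\psi(a+Z)Z^\top]$, so $\nabla\Psi$ is $R$-Lipschitz.

Suppose that $a$ has depth less than $2A$ in every cell. Choose $j$ maximizing $v_j\cdot a$, and $i\neq j$ with $\hat v_{ij}\cdot a<2A$. We have $\psi(a)\le Rv_j\cdot a$ and
$$\psi(y)\ge Rv_j\cdot y+R\big((v_i-v_j)\cdot y\big)_++\log w_{\min}.$$
By convexity of $\psi$,
$${\rm tr}\nabla^2\Psi(a)=\mathbb E[Z\cdot\nabla\psi(a+Z)]\ge\mathbb E\psi(a+Z)-\psi(a)\ge R|v_i-v_j|\,\mathbb E(Z_1-2A)_++\log w_{\min}.$$
For $R\ge R_c$, this is at least $k+cR$.

(a) At time $s/R$, the flow of (2) maps $\{|a_0|\le1:\tau(a_0)>s\}$ injectively into the ball of radius $1+s$. By Liouville's formula, its Jacobian determinant on this set is at least $e^{cs}$. The set therefore has volume at most $C(1+s)^ke^{-cs}$, which proves (a).

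(b) Here $\psi'(y)=R\tanh(Ry+\kappa)$, so $\Psi'(-\kappa/R)=0$. We have shown that $\Psi''\ge1+cR$ on $(-2A,2A)$. Hence $\dot{\bar a}\ge cR(\bar a+\kappa/R)$ while $0\le\bar a<2A$. This gives $j(0)=1$ and $\tau(0)\le c^{-1}\log(1+2AR/\kappa)$. ∎

### B.3 Dynamics near one mode

Fix $j$ and write $\Delta=\Delta_j$. Define
$$\chi(y)=\log\Big(1+\sum_{i\ne j}\frac{w_i}{w_j}e^{-R(v_j-v_i)\cdot y}\Big),\qquad\Pi(a,\alpha)=\mathbb E\chi(a+O^\top g_\alpha).$$
Since $\mathbb Eg_\alpha=0$, equation (4) becomes
$$\mathcal L=\tfrac12|m-\mu_j|^2+D-\Pi-\log w_j. \tag{11}$$
The other modes act only through $\Pi$.

**Lemma 9.** *Let $\alpha\in\mathcal A_B$, $p\ge8$ and $B|\xi|\le c/p$. If ${\rm dep}_j(a)\ge r$ with $0\le r\le2R\Delta$, then*
$$|\nabla_{(a,\alpha)}\Pi|\le R\,(pB)^C\exp\big(-(1-4/p)\,r^2/2\big).$$

*Proof.* We have
$$|\nabla\chi(y)|\le CR\sum_{i\ne j}\min\big(1,e^{-R(v_j-v_i)\cdot y}\big)\le CR\sum_{i\ne j}e^{-r\hat v_{ij}\cdot y}.$$
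At $y=a+O^\top g_\alpha$, this is at most $CRe^{-r^2}e^{r|g_\alpha-z|}\sum_{i\neq j}e^{-r\hat v_{ij}\cdot Z}$.

The last bound of Lemma 6 says that $|g_\alpha-z|$ is sub-Gaussian. Therefore
$$\|e^{r|g_\alpha-z|}\|_p\le2e^{CpB^2|\xi|^2r^2}\le2e^{r^2/(2p)}.$$
Also $\|e^{-r\hat v_{ij}\cdot Z}\|_{p/(p-2)}\le e^{(1+3/p)r^2/2}$ and $\|\partial_eg_\alpha\|_p\le(pB)^C$. Hölder's inequality with exponents $p$, $p/(p-2)$, $p$ gives the claim. ∎

We also use a version of Łojasiewicz's length estimate [5]. Suppose that $\dot x=-\nabla\mathcal E(x)+F(t)$, with $\mathcal E\ge0$. Suppose also that $\Lambda^{-1}\sqrt{\mathcal E}\le|\nabla\mathcal E|\le\Lambda\sqrt{\mathcal E}$ along the path, for some $\Lambda\ge1$. Then
$$\frac{d}{dt}\sqrt{\mathcal E}\le-\frac{\sqrt{\mathcal E}}{2\Lambda^2}+\frac\Lambda2|F|,\qquad\int_0^t|\dot x|\le2\Lambda^4\Big(\sqrt{\mathcal E(x_0)}+\int_0^t|F|\Big). \tag{12}$$
The first inequality holds almost everywhere by the chain rule. Integrating it bounds $\int\sqrt{\mathcal E}$, and the second follows from $|\dot x|\le\Lambda\sqrt{\mathcal E}+|F|$.

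**Lemma 10.** *Consider either flow, with $B=2R+2$. For every $C_0>0$ there is $C_1$ such that the following holds for large $R$. Suppose that at time $t_*$:*

- *the ball of radius $R^{-C_0}$ around $\alpha_{t_*}$ lies in $\mathcal A_B$, and (8) holds on it;*
- *$|m-\mu_j|+|\xi|\le R^{-C_1}$.*

*Then the bounds of Theorem 4 hold for $R^C\le t-t_*\le R^{-C}e^{R^2\Delta^2}$. Here $C$ and the threshold on $R$ may depend on $C_0$.*

*Proof.* Put $y=(m-\mu_j,\xi)$ and $\mathcal E=\frac12|m-\mu_j|^2+D$. We follow the trajectory while it stays in the region
$$|\alpha-\alpha_{t_*}|\le R^{-C_0},\qquad|y|\le R^{-4}. \tag{13}$$
By Lemma 6, the Jacobian of $(b,\alpha)\mapsto(m,\alpha)$ and its inverse have operator norm at most $R^C$. By (6) and (8), the quantities $\sqrt{\mathcal E}$, $|\nabla_\theta\mathcal E|$ and $|y|$ then agree up to factors $R^C$.

Apply Lemma 9 with $p=R^2$ and $r=R\Delta-R^{-4}$. In either system of coordinates,
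$$|\nabla\Pi|\le\eta:=R^Ce^{-R^2\Delta^2/2}$$
whenever $\alpha\in\mathcal A_B$ and $|y|\le R^{-4}$.

*Relaxation.* By (11), we may apply (12) with $F=\nabla_\theta\Pi$ and $\Lambda=R^C$. It gives
$$|y_t|\le R^C\big(R^{-C_1}e^{-(t-t_*)/R^C}+\eta\big).$$
For $C_1$ and $R$ large, this is less than $R^{-4}$. So only the first constraint in (13) can end the argument.

Set $t'=t_*+R^{C'}$, with $C'$ large enough that $|y_t|\le R^C\eta$ for $t\ge t'$. By (12), the path up to $t'$ has length at most $R^C(R^{-C_1}+\eta)$. For $C_1$ and $R$ large, this is less than $R^{-C_0}/2$.

*Slow motion.* At $y=0$, equation (5) shows that $\Pi$ equals $\Pi_*=\mathbb E\chi(Rv_j+Z)$ for every $\omega$. Hence $|\Pi-\Pi_*|\le\eta|y|$. For $t\ge t'$, equation (11) then gives
$$|\mathcal L(\theta_t)+\log w_j+\Pi_*|\le R^C\eta^2.$$
By Cauchy–Schwarz and the energy identity for gradient flow,
$$|\theta_t-\theta_{t'}|^2\le(t-t')\big(\mathcal L(\theta_{t'})-\mathcal L(\theta_t)\big)\le(t-t')R^C\eta^2.$$
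So (13) persists for a further time $R^{-C}e^{R^2\Delta^2}$.

*The bounds.* During this time, $D_{\rm KL}(q_t\|\mathcal N(\mu_j,I))=\mathcal E\le R^C\eta^2$.

The Gaussian $\mathcal N(\mu_j,I)$ has mass at most $Ke^{-R^2\Delta^2/2}$ outside cell $j$. By the Hellinger bound used in (9), the square root of the corresponding mass under $q_t$ is larger by at most $\sqrt{\mathcal E}$. This proves the bound on the mass.

Finally, $\log(1+\sum_ix_i)\le\sum_i\sqrt{x_i}$ for $x_i\ge0$. Hence $0\le\Pi_*\le Ce^{-R^2\Delta^2/2}$, which proves the bound on the loss. ∎

### B.4 Proof of Theorem 4

**Centered flow —** Take $B=2$. Fix a constant $\varrho\le1/2$ such that, on the ball $|\alpha-\alpha_0|\le2\varrho$, both (8) and the condition on $\xi$ in Lemma 9 with $p=8$ hold. The assumption on $\varepsilon$ lets us take it below any needed constant.

The bias stays of the form $b=Oa$, and
$$\dot a=-a+\mathbb E\nabla\psi(a+O^\top g_\alpha),\qquad\dot\alpha=-\nabla D+\nabla_\alpha\mathbb E\psi(a+O^\top g_\alpha).$$
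In particular, $|a_t|\le R$ at all times.

*Step 1: choosing a mode.* Let $u=|a-\bar a|+|\alpha-\alpha_0|$, so $u_0=0$. Apply Lemma 8 with $F=\nabla\psi(a+\cdot)/R$ and $\alpha_*=\alpha_0$. Together with (6) and the Lipschitz bound on $\nabla\Psi$, it gives
$$\dot u\le CR(\varepsilon+u)$$
while $u\le\varrho$. Up to time $t_1=\tau/R$, we therefore have $u\le\varepsilon e^{C\tau}\le\sqrt\varepsilon$. In particular, ${\rm dep}_j(a_{t_1})>A$.

*Step 2: moving to the mode.* By (11),
$$\dot a=Rv_j-a+\nabla_a\Pi,\qquad\dot\alpha=-\nabla D+\nabla_\alpha\Pi.$$
While $|\alpha-\alpha_0|\le\varrho$, Lemma 9 gives $|\nabla\Pi|\le CRe^{-r^2/4}$ whenever ${\rm dep}_j(a)\ge r$ and $0\le r\le2R\Delta$.

Choose $A$ so that $Ce^{-A^2/4}\le\Delta/2$, and take $R\Delta>4A$. For each $i\ne j$ we have $\hat v_{ij}\cdot v_j=|v_j-v_i|/2\ge\Delta$. So, while the depth is at least $A$,
$$\frac d{dt}(\hat v_{ij}\cdot a)\ge\frac{R\Delta}2-\hat v_{ij}\cdot a.$$
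By comparison,
$${\rm dep}_j(a_t)\ge r(t):=A+(R\Delta/2-A)\big(1-e^{-(t-t_1)}\big).$$
While $r\le R\Delta/4$, we have $\dot r\ge R\Delta/4$. Thus
$$\int_{t_1}^{t_1+R}Re^{-r(t)^2/4}\,dt\le\frac4\Delta\int_A^\infty e^{-r^2/4}\,dr+R^2e^{-R^2\Delta^2/64}.$$
The factor $R$ in the force has been cancelled by the speed of the mean.

Apply (12) to $\alpha$, with $\mathcal E=D$ and constant $\Lambda$. On $[t_1,t_1+R]$, as long as $|\alpha-\alpha_0|\le\varrho$, it gives
$$|\alpha_t-\alpha_0|\le C\Big(\sqrt\varepsilon+\int_A^\infty e^{-r^2/4}\,dr+R^2e^{-R^2\Delta^2/64}\Big).$$
This constant $C$ does not depend on $A$. Fix $A$ large, then $R_c$ large and $\varepsilon$ small, so that the right side is less than $\varrho$ for every $j$. All the estimates of this step then hold on the whole interval.

*Step 3: entering the trap.* For $t\ge t_1+1$ we have $r(t)\ge R\Delta/4$, so $|\nabla\Pi|\le CRe^{-R^2\Delta^2/64}$. Both $a-Rv_j$ and, by (12), $\sqrt D$ relax at a constant rate. At time $t_*=t_1+R$,
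$$|a-Rv_j|+|\xi|\le R^Ce^{-cR}.$$
For large $R$, Lemma 10 applies with $C_0=1$. This proves the theorem for the centered flow.

**Plain flow —** The estimates on $a$ in Steps 2 and 3 also apply with $\alpha$ frozen at $\alpha_0$, which is equation (2). Hence
$$|\bar a_{\tau/R+R}-Rv_j|\le R^Ce^{-cR}. \tag{14}$$
Take $B=2R+2$ and $t_*=(\tau/R+R)/\nu$. By (10) and the assumption on $\varepsilon$, we have $|\theta_{t_*}-\bar\theta_{t_*}|\le e^{-R}$ and $B\varepsilon\le c$.

So $\alpha_{t_*}$ is within $e^{-R}$ of a translation point with $|b_\ell|\le B-2$. For a suitable $C_0$, the ball of radius $R^{-C_0}$ around $\alpha_{t_*}$ lies in $\mathcal A_B$, and (8) holds on it. Lemma 6 and (14) give $|m-\mu_j|+|\xi|\le R^Ce^{-cR}$. Lemma 10 completes the proof. ∎

## C Proof of Proposition 1

Let $P^\perp=I-P$. Number the coordinates so that coordinate 1 belongs to the block of $P$ and coordinate 2 to that of $P^\perp$. We use three consecutive layers, updating $P^\perp$, $P$ and $P^\perp$ in turn, and leave the others at the identity.

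It suffices to use conditioners with one hidden layer. Further hidden layers can approximate the identity, because $\tanh(\iota y)/\iota\to y$ uniformly on bounded sets as $\iota\to0$.

*Step 1: a fixed mixture on one coordinate.* Let $\pi=\sum_jw_j\mathcal N(jR_0,1)$, and let $\varphi$ be the standard Gaussian density. For $x\in\mathbb R$, let $J(x)$ be the index $j$ for which $jR_0$ is nearest to $x$. The function
$$\Xi(x)=\log\frac{\pi(x)}{w_{J(x)}\,\varphi(x-J(x)R_0)}$$
takes values in $[0,\log(1/w_{\min})]$. By dominated convergence, $\mathbb E_\pi\Xi\to0$ as $R_0\to\infty$. Fix $R_0$ with $\mathbb E_\pi\Xi\le\delta/4$, and let $\tilde p$ be $\gamma$ with its second marginal replaced by $\pi$.

Let $\Theta$ be the increasing map that pushes $\mathcal N(0,1)$ to $\pi$. The difference $\Theta(x)-x$ is bounded. Comparing the hazard rates of the two laws in each tail gives $\Theta'(x)\to1$ as $|x|\to\infty$. So $\log\Theta'$ is bounded.

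For $\iota>0$, apply the two affine couplings
$$x_2=\iota z_2+\Theta(z_1),\qquad x_1=\frac{\Theta'(\Theta^{-1}(x_2))}{\iota}\,\big(z_1-\Theta^{-1}(x_2)\big).$$
As $\iota\to0$, we have $(x_1,x_2)\to(-z_2,\Theta(z_1))$, with a uniform linear bound in $(z_1,z_2)$. The log-determinant is $\log\Theta'(\Theta^{-1}(x_2))$, which is bounded and tends to $\log\Theta'(z_1)$. By the change-of-variables formula and dominated convergence, the KL divergence from the output law to $\tilde p$ tends to zero.

Fix a small $\iota$. Approximate the scalar shift and log-scale functions by staircases smoothed with tanh units. These can be chosen to converge locally uniformly, with uniformly bounded log-scales and shifts of uniformly linear growth. Dominated convergence applies again.

We obtain a two-layer flow, of width independent of $d$ and $R$, whose law $\tilde q$ is as close to $\tilde p$ in KL divergence as we wish. Since $\Xi$ is bounded, Pinsker's inequality lets us arrange
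$$D_{\rm KL}(\tilde q\|\tilde p)+\mathbb E_{\tilde q}\,\Xi(x_2)\le\delta/2.$$

*Step 2: moving the components.* Choose a unit vector $y\in\mathbb R^k$ for which the numbers $y\cdot v_j$ are distinct. Put $u=PO(O^\top PO)^{-1}y$. Then $|u|\le2$ and $u\cdot P\mu_j=R\,y\cdot v_j$.

With $J=J(x_2)$ and $\mathbf e_2$ the second basis vector, define
$$x'=x+P\mu_J,\qquad\Gamma(x)=x'+P^\perp\mu_{J'}-J'R_0\mathbf e_2,$$
where $J'$ is the index for which $R\,y\cdot v_{J'}$ is nearest to $u\cdot x'$. The first shift can be included in the second layer, and the second shift is the third layer. The map $\Gamma$ is a volume-preserving bijection, so
$$D_{\rm KL}(\Gamma_\#\tilde q\|p_\star)=D_{\rm KL}(\tilde q\|\tilde p)+\mathbb E_{\tilde q}\big[\log\tilde p(x)-\log p_\star(\Gamma(x))\big].$$

Put $\zeta=P^\perp(\mu_{J'}-\mu_J)-(J'-J)R_0\mathbf e_2$. Keeping only component $J$ of $p_\star$ bounds the integrand by
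$$\Xi(x_2)+(x-JR_0\mathbf e_2)\cdot\zeta+\tfrac12|\zeta|^2.$$
The vector $\zeta$ takes at most $K^2$ values, each of norm $O(R)$. It vanishes unless $|u\cdot x|\ge cR$.

Under $\tilde q$, all unit linear projections have sixth moments bounded independently of $d$ and $R$. So $\zeta\ne0$ has probability $O(R^{-6})$, and the last two terms have $L^2$ norm $O(R^2)$. By Cauchy–Schwarz, their expectation is $O(1/R)$. It is at most $\delta/4$ for $R\ge R_1$.

Finally, each of the two shifts is a step function of one scalar, with $K-1$ jumps. Replace each jump by a steep tanh unit. For fixed $d$ and $R$, dominated convergence shows that the loss changes by at most $\delta/4$ when the units are steep enough. This adds at most $K-1$ units per layer, so the width depends on neither $d$ nor $R$. ∎
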